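# A Short Proof That Learning the Topology and Behavior of Threshold Dynamical Systems Is Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Threshold dynamical systems describe how a contagion moves through a network. Qiu et al. (AAAI 2024) proved that, unless **NP** = **RP**, such a system cannot be efficiently PAC learned when its network is unknown. Their theorem covers undirected graphs with arbitrary thresholds and trees with all thresholds equal to 2, using a separate reduction for each class. We prove the whole theorem with one short reduction from graph 3-coloring. The reduction adds three vertices to the input graph, and a coloring is encoded by attaching each original vertex to one of them as a leaf. Combined with a known gap theorem for coloring, the same reduction gives hardness for a fixed error parameter.

## 1 Introduction

In a threshold model of contagion [4], each member of a network is active or inactive, and is active at the next step if enough of its neighborhood is active now. An observer can often record these changes of state without knowing the network or the thresholds. It is then natural to ask whether a system that explains the observations can be found efficiently.

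**Problem description.** A learner receives random configurations of an unknown threshold system, each paired with its successor. It must output a system of the same class that predicts successors well, in the sense of the Probably Approximately Correct (PAC) model [9]. The main theorem of Qiu et al. [8, Theorem 3.3] states that, unless **NP** = **RP**, this is impossible in polynomial time for (i) threshold systems on undirected graphs and (ii) systems on trees in which every threshold is 2.

**Our contributions are as follows.**

1. **One reduction for both classes.** We reprove this theorem in full (Theorem 3.3). The only external fact used is the **NP**-completeness of 3-Coloring [3]. The hard systems consist of a three-vertex path with leaves attached.

2. **Hardness for a fixed error.** The reduction checks each edge of the input graph with five transitions. Together with a theorem of Petrank [6], this shows that learning remains hard for some constant error $\epsilon_0>0$ (Theorem 3.4). The proof of Theorem 3.3 does not depend on this extension.

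**Related work.** The method of deriving hardness of learning from hardness of a consistency problem is due to Pitt and Valiant [7], and Lemma 3.2 is their argument. They also used coloring to show that $k$-term DNF formulas are hard to learn. Our use of one example per vertex and one per edge follows that reduction, as presented by Kearns and Vazirani [5, Chapter 1]. For threshold systems on a known network, Adiga et al. [1] proved hardness when negative examples are also present. Chistikov et al. [2] used Hitting Set to prove hardness of learning a directed network under majority dynamics, which is a different hypothesis class.

The closest work is [8], which gives two reductions from 3SAT. For a formula with $r$ variables, the reduction for (i) uses $2r+2$ vertices and three families of transitions. The system it builds is disconnected and has unequal thresholds, so (ii) requires a second reduction. That one uses a four-vertex gadget for each variable, $4r+3$ vertices in all, and five families of transitions. Its analysis determines, one transition after another, which gadget vertices can be adjacent to a distinguished vertex.

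Our reduction replaces both. It has no variable gadgets, and its fixed points are all verified by one observation about trees. We borrow one device from [8]: bounding a threshold by a configuration with two active vertices. In particular, our transitions $\mathbb O^1$ below also occur in their reduction for trees.

## 2 Preliminaries

### 2.1 Discrete Dynamical Systems

We use the model of [8]. A threshold **synchronous dynamical system** (SyDS) $\mathcal S$ consists of an undirected graph on a set $\mathcal V$ of $n$ vertices and an integer threshold $\tau_v\ge 0$ for each vertex $v$. The closed neighborhood $N^+(v)$ consists of $v$ and its neighbors.

We identify a **configuration** with its set $\mathcal C\subseteq\mathcal V$ of active vertices. Its **successor** is

$$
\mathcal S(\mathcal C)=\{v\in\mathcal V:\ |N^+(v)\cap\mathcal C|\ge\tau_v\}.
$$

Thus an active vertex counts toward its own threshold. A **transition** is a pair of configurations, written $\mathcal C\to\mathcal C'$. The system $\mathcal S$ is **consistent** with a set of transitions if $\mathcal S(\mathcal C)=\mathcal C'$ for each of them.

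The class (Undir, Thresh) contains all threshold SyDSs. Its subclass (Tree, Thresh = 2) contains those whose graph is a tree and whose thresholds all equal 2.

### 2.2 The Learning Problem

Let $\Gamma$ be one of these classes. A learner is given $\mathcal V$, parameters $\epsilon,\delta\in(0,1)$, and independent examples $\mathcal C\to\mathcal S^*(\mathcal C)$. The target $\mathcal S^*\in\Gamma$ and the distribution $\mathcal D$ of $\mathcal C$ are unknown. The **error** of a hypothesis $\mathcal S$ is

$$
\Pr_{\mathcal C\sim\mathcal D}\,[\mathcal S(\mathcal C)\ne\mathcal S^*(\mathcal C)].
$$

The class $\Gamma$ is **efficiently PAC learnable** if some learner, possibly randomized, runs in time polynomial in $n$, $1/\epsilon$ and $1/\delta$ and has the following guarantee. For every $\mathcal S^*$ and $\mathcal D$, with probability at least $1-\delta$, it outputs a system $\mathcal S\in\Gamma$ of error at most $\epsilon$. As in [8], the hypothesis must belong to $\Gamma$ and is output as a graph with thresholds.

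A decision problem is in **RP** if a randomized polynomial-time algorithm rejects every no-instance and accepts every yes-instance with probability at least $1/2$. If an **NP**-hard problem is in **RP**, then **NP** = **RP**.

## 3 Intractability of PAC Learning

We first show that it is hard to decide whether a consistent system exists, and deduce that learning is hard. We then treat a fixed error parameter.

### 3.1 One Reduction for Both Classes

The decision problem is the one formulated in [8].

> **$\Gamma$-Consistency**
>
> *Instance:* A finite set $\mathcal V$ and a nonempty set $\mathbb O$ of transitions on $\mathcal V$.
>
> *Question:* Does $\Gamma$ contain a system on $\mathcal V$ consistent with $\mathbb O$?

**Construction.** Let $H=(U,E)$ be an instance of 3-Coloring. Add three new vertices $1,2,3$, called **hubs**, and put $\mathcal V=U\cup\{1,2,3\}$. The set $\mathbb O_H$ consists of the following transitions:

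$$
\begin{array}{lll}
\mathbb O^1: & \{1,2\}\to\{1,2\}\ \text{ and }\ \{2,3\}\to\{2,3\}; & \\[2pt]
\mathbb O^2: & \{1,2,3,v\}\to\{1,2,3,v\} & \text{for each } v\in U;\\[2pt]
\mathbb O^3: & \{u,v\}\to\emptyset & \text{for each } \{u,v\}\in E.
\end{array}
$$

> **Lemma 3.1.** The following are equivalent:
>
> (a) $H$ is 3-colorable.
>
> (b) Some (Tree, Thresh = 2)-SyDS is consistent with $\mathbb O_H$.
>
> (c) Some (Undir, Thresh)-SyDS is consistent with $\mathbb O_H$.
>
> Hence $\Gamma$-Consistency is **NP**-hard for both classes.

*Proof.* Throughout, adjacency and neighborhoods refer to the graph of the SyDS.

(a) ⇒ (b). Let $\chi:U\to\{1,2,3\}$ be a proper coloring. Take the path $1-2-3$, attach each $v\in U$ as a leaf to the hub $\chi(v)$, and give every vertex threshold 2.

In this tree, every connected set of at least two vertices is its own successor. Indeed, a member counts itself and a neighbor in the set, while a nonmember with two neighbors in the set would close a cycle. This gives $\mathbb O^1$ and $\mathbb O^2$.

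For $\{u,v\}\in E$, the sets $N^+(u)=\{u,\chi(u)\}$ and $N^+(v)=\{v,\chi(v)\}$ are disjoint. So no vertex counts both $u$ and $v$, which gives $\mathbb O^3$.

(b) ⇒ (c). The first class is contained in the second.

(c) ⇒ (a). Given a consistent system, let $\chi(v)$ be the smallest hub adjacent to $v\in U$, or 1 if there is none. Fix an edge $\{u,v\}\in E$.

The vertex $u$ counts itself in the transition $\{u,v\}\to\emptyset$ and still becomes inactive, so $\tau_u\ge2$. Since $u$ stays active after $\{1,2,3,u\}$, it is adjacent to a hub, and hence to $\chi(u)$. Likewise, $v$ is adjacent to $\chi(v)$.

By $\mathbb O^1$, every hub has threshold at most 2. A hub adjacent to both $u$ and $v$ would therefore be active after $\{u,v\}$, contrary to $\mathbb O^3$. Hence $\chi(u)\ne\chi(v)$. ∎

**Remark.** Both consistency problems are in **NP**, since thresholds can be capped at $n+1$. Thus Lemma 3.1 also recovers the **NP**-completeness statement of [8, Lemma 3.1].

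The next lemma is the standard argument of Pitt and Valiant [7], also used in [8]. We include its proof.

> **Lemma 3.2.** Let $\Gamma$ be either of the two classes. If $\Gamma$ is efficiently PAC learnable, then $\Gamma$-Consistency is in **RP**.

*Proof.* List the given transitions, repeating some so that the length $Q<2|\mathbb O|$ of the list is a power of two. Run the learner within its polynomial time bound, with $\epsilon=1/(2Q)$ and $\delta=1/2$, on independent uniformly random entries of the list. Accept if it outputs a member of $\Gamma$ consistent with $\mathbb O$. This condition can be checked in polynomial time, and it never holds for a no-instance.

If some $\mathcal S^*\in\Gamma$ is consistent with $\mathbb O$, then the learner receives valid examples for the target $\mathcal S^*$. With probability at least $1/2$, it outputs a member of $\Gamma$ with error at most $1/(2Q)$. Getting any entry wrong costs error at least $1/Q$, so this output is consistent and we accept. ∎

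By Lemmas 3.1 and 3.2, an efficient learner for either class would put an **NP**-hard problem in **RP**. This proves the main theorem.

> **Theorem 3.3** (Qiu et al. [8]). If **NP** ≠ **RP**, then neither (i) the class (Undir, Thresh) nor (ii) the class (Tree, Thresh = 2) is efficiently PAC learnable.

### 3.2 Hardness for a Fixed Error

In Lemma 3.2, the error parameter shrinks as the instance grows. To keep it constant, we use the following theorem of Petrank [6]. *There is a constant $\gamma\in(0,1)$ for which it is **NP**-hard to distinguish 3-colorable graphs from graphs in which every assignment of three colors leaves at least a $\gamma$ fraction of the edges monochromatic.*

> **Theorem 3.4.** Let $\epsilon_0=\gamma/10$. If **NP** ≠ **RP**, then no polynomial-time algorithm learns (Tree, Thresh = 2) targets with $\epsilon=\epsilon_0$ and $\delta=1/2$, even if it may output any (Undir, Thresh)-SyDS.

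*Proof.* Let $H=(U,E)$ be an instance of Petrank's problem, with $E\neq\emptyset$. For each edge $\{u,v\}$, list the five transitions of $\mathbb O_H$ that start from

$$
\{1,2\},\quad\{2,3\},\quad\{1,2,3,u\},\quad\{1,2,3,v\},\quad\{u,v\}.
$$

Concatenate these lists, and repeat entries until the length $Q<10|E|$ is a power of two. Run the supposed learner within its time bound on independent uniformly random entries. Accept if it outputs a threshold SyDS that is wrong on at most $\epsilon_0Q$ entries.

If $H$ is 3-colorable, then by Lemma 3.1 the examples come from a (Tree, Thresh = 2) target. We therefore accept with probability at least $1/2$.

Conversely, suppose we accept, and define $\chi$ from the output as in the proof of (c) ⇒ (a). That proof derives $\chi(u)\ne\chi(v)$ from the five transitions of the edge $\{u,v\}$ alone. So each monochromatic edge has a wrong entry among its own five, and there are at most $\epsilon_0Q<\gamma|E|$ such edges. Hence $H$ is not a no-instance. This solves Petrank's problem with one-sided error, and so **NP** = **RP**. ∎

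## 4 Conclusion and Future Work

Both parts of the hardness theorem of [8] follow from one fact: choosing which of three hubs each leaf is attached to amounts to 3-coloring a graph. The hard targets have at most three non-leaf vertices, and every example has at most four active vertices.

The hubs have unbounded degree, so the argument does not address undirected graphs of bounded degree, a direction suggested in [8]. It also leaves open how large the constant $\epsilon_0$ in Theorem 3.4 can be.
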